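# Plan the Quotas, Exploit the Rest: Near-Optimal Audit Selection with Gaussian Process Rewards and Concentrated Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

In an optimize-and-estimate structured bandit, an agency audits $K$ of $N$ new arms each year, both to collect reward and to estimate the population mean. We identify the Bayes-optimal policy, up to a small additive error, in a nonlinear model. Rewards have a Gaussian process prior and Gaussian noise. Arms are independent draws from known strata, and each stratum receives a fixed minimum share of audits. The estimation cost depends only on the sampling design. Within each stratum the kernel features concentrate at scale $\sqrt\tau$, where $\tau=1/d$ for a standard Gaussian kernel model with $d$ covariates.

Under these assumptions, the quality of the fitted model depends almost entirely on how many audits each stratum received, and hardly at all on which arms were chosen. A policy that plans stratum quotas and is otherwise myopic loses $\tilde O(\sqrt\tau\log(eN/K)+n_0^{-1/2})$ per audit, where $n_0$ is the size of a random warm start. The bound is uniform in the horizon, batch size and feedback delay. With one stratum, the second term disappears and the myopic policy itself is near-optimal. Its worst-case loss is then determined up to powers of $\log(e/\tau)$ whenever $16\le N/K\le e^{1/\tau}$.

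## 1 Introduction

Henderson et al. (2023) model audit selection at the Internal Revenue Service (IRS) as a batched bandit with a nonlinear reward and a second objective, an unbiased estimate of the tax gap. In their experiments, which use 500 covariates, greedy selection earns the highest reward. Targeted audits improve the reward model, and optimism shifts audits toward high incomes without raising revenue. They caution that greedy selection may explore too little at a larger scale.

These observations raise a basic question: *what does the optimal policy look like, and what is exploration worth?* Regret bounds against a clairvoyant do not settle it. With many covariates, even the best policy can remain far from the clairvoyant at any realistic horizon. We therefore compare directly with the Bayes-optimal policy. We assume a Gaussian process reward, independent arms, concentration within strata, and a minimum audit share for each stratum.

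First, we show that a targeted audit is worth about as much for training as a random audit from the same stratum. One learning curve describes all subsets of the pool that respect the minimum share, even subsets chosen in hindsight.

Second, we reduce the infinite-dimensional control problem to a finite dynamic program over audit counts. The reduction covers any estimation penalty or constraint that is a function of the sampling design. It yields a near-optimal policy, *Quota-Greedy*.

Third, for a single stratum we show that myopic selection is near-optimal in every year. Population size and budget enter the error only through $\log(N/K)$.

Fourth, we give lower bounds. Our single-stratum rate is nearly tight, and with two strata greedy can lose a constant per audit even as $\tau\to0$.

## 2 Background

**Related Work.** Chugg et al. (2023) study entropy-regularized designs for the optimize-and-estimate problem. Kannan et al. (2018) and Bastani et al. (2021) prove regret bounds for greedy selection in linear-type models with diverse contexts. Raghavan et al. (2020) show that, in smoothed linear bandits, batched greedy matches the Bayes regret of any policy up to polylogarithmic and perturbation-dependent factors. Slivkins et al. (2025) characterize when greedy has sublinear regret in structured bandits. Iwazaki et al. (2025) analyze explore-then-commit for high-dimensional kernel bandits.

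The closest work is by Singhvi, Zou and Bhattacharjee (2026). They compute the Bayes regret of high-dimensional Gaussian linear bandits and show that greedy is asymptotically optimal there. They also describe a companion result of Manikantan and Bhattacharjee: a Marchenko–Pastur law for adaptive designs, valid for pools of size $e^{o(d)}$ under a transportation inequality. The idea that learning can be policy-independent in high dimension is thus already present in the linear case. Our results are non-asymptotic, allow infinite-dimensional kernels and unrestricted horizons, and cover batches, delays and estimation costs. They also identify a near-optimal policy in heterogeneous populations where greedy fails.

Our learning curve is the multi-class form of a known fixed-point approximation (Sollich and Halees 2002; Louart and Couillet 2018). Its proof adapts the one-sample-at-a-time interpolation of Cheng and Montanari (2024) and the barrier method of Batson et al. (2012). We also use Föllmer's drift (see Lehec 2013).

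**Institutional Background.** The data of Henderson et al. are divided into twelve activity classes whose composition changes over time. Errors are heteroskedastic, feedback is delayed, and selection begins from a random sample. Our strata play the role of the activity classes.

**Problem Formulation.** There are $T$ years and $H$ strata. In year $t$ the agent sees $N$ new arms. Arm $i$ has stratum $h(t,i)$ and context $X_{t,i}\sim\mathcal D_{h(t,i)}$. Contexts are independent. The stratum labels are arbitrary and known in advance.

Auditing an arm of stratum $h$ with context $x$ yields $f(x)$ plus independent $\mathcal N(0,\sigma_h^2)$ noise. The prior is
$$f(x)=f_0(x)+\langle\theta,\phi(x)\rangle,\qquad |f_0|\le1,\quad \|\phi\|\le1,$$
where $\phi$ maps into a separable Hilbert space and $\theta$ is an isonormal Gaussian process. The agent knows $f_0$, $\phi$, $\mathcal D_h$ and $\sigma_h$.

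Before year 1, the agent receives the rewards of $n_0\ge1$ independent arms with fixed stratum counts. In year $t$ it also knows the rewards from years $1,\dots,t'$, where $t'<t$ is a fixed nondecreasing function of $t$. Let $\mathbf n_t$ be the vector of stratum counts of all these known audits.

After seeing the contexts, the agent chooses a *design* $p_t$, which is a distribution over $K$-subsets. It audits $S_t\sim p_t$ and pays an estimation cost $V_t(p_t)\in[0,\infty]$. Here $V_t$ is any lower semicontinuous function that is finite for some permitted design. For example, $V_t$ may be a multiple of the worst-case variance of the Horvitz–Thompson estimator over bounded outcomes. It may instead encode a legal precision requirement by taking only the values $0$ and $\infty$.

**Assumption 1 (Concentration).** There is $\tau\in(0,1]$ such that, for every $h$, every convex 1-Lipschitz $R$ and $X\sim\mathcal D_h$,
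$$\mathbb E\exp\big(\lambda[R(\phi(X))-\mathbb ER(\phi(X))]\big)\le e^{\lambda^2\tau/2}\qquad\text{for all }\lambda\in\mathbb R.$$

**Assumption 2 (Minimum share and noise).** There is $\alpha\in(0,1]$ with $\alpha\le\sigma_h^2\le1/\alpha$ for all $h$. The warm start and every permitted batch take at least a fraction $\alpha$ of their arms from each stratum.

When $H=1$, the minimum share imposes no restriction. Assumption 1 holds with $\tau=1/d$ for the kernel $\exp(-\|x-x'\|^2/2d)$ and Gaussian strata with covariance at most $I_d$. It holds with $\tau=O(D/\sqrt d)$ for the kernel of a depth-$D$ purely random forest on $d$ independent covariates. Appendix A verifies both examples.

## 3 Methods

**Reward Model.** Let $\hat f_t=f_0+\langle\hat\theta_t,\phi\rangle$ be the posterior mean in year $t$. Put $\bar\phi_h=\mathbb E_{\mathcal D_h}\phi$ and $\hat\mu_{t,h}=\langle\hat\theta_t,\bar\phi_h\rangle$. The index $t=0$ refers to the warm start alone.

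**Learning Curve.** Let $\Pi$ project onto the orthogonal complement of $\bar\phi_1,\dots,\bar\phi_H$. Put $\psi=\Pi\phi$ and $\Gamma_h=\mathbb E_{\mathcal D_h}\psi\psi^\top$. For $\beta\in\mathbb R_+^H$, define
$$v_h(\beta)=\operatorname{tr}\Gamma_h\Big(I+\sum_j\beta_j\Gamma_j\Big)^{-1}.$$
For positive counts $\mathbf n=(n_h)$, define $b\in\mathbb R_+^H$ and $s_h(\mathbf n)\in[0,1]$ by
$$b_h\big(\sigma_h^2+v_h(b)\big)=n_h,\qquad s_h(\mathbf n)^2=\operatorname{tr}\Gamma_h-v_h(b).\tag{1}$$
Appendix A shows that $b$ exists and is unique.

**Quota-Greedy.** Let $\mathbf k(S)$ be the stratum counts of a batch $S$, and write $\mathbf k_t=\mathbf k(S_t)$. The past quotas $\mathbf k_{<t}$ determine $\mathbf n_t$. For planning, we replace the model's predictions by the surrogates
$$Y_i=f_0(X_{t,i})+\hat\mu_{0,h}+s_h(\mathbf n_t)Z_i,\qquad h=h(t,i),$$
where the $Z_i$ are independent standard normals. With $\hat\mu_0$ held fixed, set $J_{T+1}=0$ and
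$$\Phi_t(y)=\max_p\Big\{\mathbb E_{S\sim p}\Big[\sum_{i\in S}y_i+J_{t+1}\big(\mathbf k_{<t},\mathbf k(S)\big)\Big]-V_t(p)\Big\},\qquad J_t(\mathbf k_{<t})=\mathbb E\,\Phi_t(Y).\tag{2}$$
Only cumulative counts and pending quotas matter. For fixed $H$ and bounded delay, the number of states is therefore polynomial in $KT$.

> **Algorithm 1 (Quota-Greedy).** After the warm start, solve (2). In year $t$:
> 1. Compute $y_i=\hat f_t(X_{t,i})$ for every arm.
> 2. Choose a design $p_t$ that attains $\Phi_t(y)$.
> 3. Audit $S_t\sim p_t$.

When $V_t=0$, the algorithm fills each quota with the highest predictions in that stratum. Dropping $J_{t+1}$ gives the *myopic* policy, which we call *greedy* when $V_t=0$.

## 4 Evaluation Protocol

**Value.** The value of a policy is $\mathbb E\sum_t[\sum_{i\in S_t}f(X_{t,i})-V_t(p_t)]$. We write $\mathrm{OPT}$ for its supremum over all policies that respect the minimum share.

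**Explained variation.** A set $S$ of audits gives the posterior covariance $P_S=(I+\sum_{i\in S}\phi_i\phi_i^\top/\sigma_{h(i)}^2)^{-1}$. Put $Q_S=I-P_S$ and
$$\hat s_h(S)^2=\mathbb E_{X\sim\mathcal D_h}\big\|Q_S^{1/2}(\phi(X)-\bar\phi_h)\big\|^2.$$
This is the amount by which $S$ reduces the mean squared error of predicting deviations from the stratum mean.

**Error scale.** Throughout,
$$m=N/K,\qquad L=\log(em/\tau),\qquad \ell=\log(e/\tau),\qquad \nu=e^{-L},\qquad \varepsilon=L\sqrt{\tau\ell}.$$
The constants $C$, and those hidden by $\lesssim$ and $\asymp$, depend only on $\alpha$. Note that $H\le1/\alpha$.

## 5 Results

Assumptions 1 and 2 are in force in every statement.

**Only the quotas need to be planned.**

**Theorem 1.** *Both $\mathrm{OPT}$ and the value of Quota-Greedy are within $CKT(\varepsilon+n_0^{-1/2})$ of $\mathbb EJ_1$. When $H=1$, the term $n_0^{-1/2}$ can be omitted.*

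The error per audit involves neither the horizon nor the information gain of the kernel. It therefore covers the long horizons at which nonlinear structure is learned.

**Within a stratum, the myopic policy suffices.**

**Corollary 2.** *Let $H=1$. In each year, the expected payoff of any policy exceeds that of the myopic policy by at most $CK\varepsilon$.*

*Suppose further that $f_0=0$, and that $V_t$ is zero on a fixed closed set $\mathcal P$ of designs and infinite elsewhere. Then, writing $\pi_i(p)$ for the inclusion probabilities,*
$$\Big|\mathrm{OPT}-W(\mathcal P)\sum_ts_1(\mathbf n_t)\Big|\le CKT\varepsilon,\qquad W(\mathcal P)=\mathbb E\max_{p\in\mathcal P}\sum_i\pi_i(p)Z_i.$$

The first claim applies even to a competitor that spends all earlier years exploring. The second says that, to leading order, the fraction of reward lost to a precision requirement is independent of the kernel, the noise and the horizon.

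For the penalty $V_t(p)=\lambda\sum_i1/\pi_i$, the myopic design has $\pi_i=\min\{1,\sqrt{\lambda/(c-y_i)_+}\}$, with $c$ set by the budget. Like the Adaptive Bin Sampling of Henderson et al., it randomizes according to predicted reward.

**Targeted audits train the model as well as random audits.**

**Theorem 3.** *Take a pool of at most $mn$ independent arms with fixed stratum labels. With probability at least $1-\nu^2$, every subset $S$ of size $n$ with at least $\alpha n$ arms per stratum satisfies*
$$|\hat s_h(S)-s_h(\mathbf k(S))|\le C\sqrt{\tau L\ell}\qquad\text{for all }h.$$

Reward depends on the upper tail of the predictions, which an adaptive policy might reshape without changing their variance. The next result rules this out. Let $\mathcal C$ be the class of convex functions on $\mathbb R^N$ whose subgradients lie in $[0,1]^N$ and have coordinate sum at most $K$.

**Theorem 4.** *Fix any policy and year $t$. For $h=h(t,i)$, let*
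$$Y_i'=f_0(X_{t,i})+\hat\mu_{t,h}+s_h(\mathbf n_t)Z_i.$$
*Let $\mathbb E_t$ denote expectation given the agent's information just before the year-$t$ contexts arrive. There is a random variable $\Xi_t$ with $\mathbb E\,\Xi_t\le CK\varepsilon$ such that*
$$\big|\mathbb E_t\Phi\big((\hat f_t(X_{t,i}))_i\big)-\mathbb E_t\Phi(Y')\big|\le\Xi_t\qquad\text{simultaneously for all }\Phi\in\mathcal C.$$

**The rate is nearly tight, and planning across strata is necessary.**

**Theorem 5.** *Take $V_t=0$, unit noise variances and no delay.*

*(a) For every $\tau\in(0,1]$, integer $m\ge16$ and $T\ge2$, there is an instance with $H=1$ in which greedy loses at least $c\min\{\sqrt\tau\log m,\sqrt{\log m}\}$ per audit relative to $\mathrm{OPT}$. The constant $c>0$ is absolute.*

*(b) There are instances with $H=2$, fixed $\alpha$ and $m$, and $\tau\to0$, in which greedy loses at least $0.1$ per audit while Quota-Greedy loses $o(1)$.*

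When $\tau\log m\le1$, part (a) matches Theorem 1 up to a factor $O(\ell^{3/2})$.

## 6 Discussion

In this model, the exploration decision that matters is how to divide audits among strata. Randomization within a stratum is still needed for design-unbiased estimation, but it adds almost nothing to future reward. This offers one explanation for the strong performance of greedy selection in the IRS study.

The results need a correctly specified prior, independent arms and constant noise within each stratum. Because the estimation cost depends only on the design, it does not credit the variance reduction that a better model can bring to a model-assisted estimator. We have not optimized constants, and we do not claim that the bounds are numerically small for the IRS data.

## A Preliminaries

**Examples.** For the Gaussian kernel, $\|\phi(x)-\phi(x')\|^2\le\|x-x'\|^2/d$. Gaussian concentration then gives $\tau=1/d$.

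The forest kernel is the probability that two points share a leaf in a random depth-$D$ tree with uniformly chosen split coordinates. It satisfies $\|\phi(x)-\phi(x')\|^2\le2D\,\mathrm{Ham}(x,x')/d$. By concentration of product measures in Hamming distance, a 1-Lipschitz function of $\phi(X)$ deviates from its median by $u$ with probability at most $4\exp(-cdu^4/D^2)$. It is therefore sub-Gaussian with variance proxy $O(D/\sqrt d)$.

**Lemma 6.** *Let $R$ be a nonnegative, convex, 1-Lipschitz function of $\phi(X)$, where $X\sim\mathcal D_h$. Define its* deviation *as $\rho=|R-(\mathbb ER^2)^{1/2}|$. Then $\mathbb Ee^{\rho^2/8\tau}\le2$.*

*Proof.* Assumption 1 gives $\operatorname{Var}R\le\tau$ and $\mathbb Ee^{(R-\mathbb ER)^2/4\tau}\le\sqrt2$. Hence $\rho^2\le2(R-\mathbb ER)^2+2\tau$. The claim follows because $\sqrt2e^{1/4}<2$. ∎

Applying Assumption 1 to linear functions gives $\|\operatorname{Cov}_{\mathcal D_h}\phi\|\le\tau$ and $\|\Gamma_h\|\le\tau$.

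**Lemma 7.** *Equation (1) has a unique solution. For $0\le\zeta<1$ and $\beta^\pm=(1\pm\zeta)b$,*
$$\beta_h^-\big(\sigma_h^2+v_h(\beta^-)\big)\le n_h-\zeta b_h\sigma_h^2,\qquad \beta_h^+\big(\sigma_h^2+v_h(\beta^+)\big)\ge n_h+\zeta b_h\sigma_h^2,$$
*and $|v_h(\beta^\pm)-v_h(b)|\le\zeta s_h(\mathbf n)^2$.*

*Proof.* The map $\Lambda(\beta)_h=n_h/(\sigma_h^2+v_h(\beta))$ is continuous, monotone and bounded. Its iterates from zero therefore converge to a fixed point.

The function $c\mapsto c\,v_h(c\beta)$ is nondecreasing. This gives the two displayed inequalities, and also $\Lambda(c\beta)<c\Lambda(\beta)$ for $c>1$. If two fixed points had $c=\max_hb'_h/b_h>1$, then $b'\le\Lambda(cb)<cb$, a contradiction.

Finally, $c\mapsto\operatorname{tr}\Gamma_h-v_h(cb)$ is concave, nondecreasing and zero at zero. This gives the last claim. ∎

**Lemma 8.** *Let $G_S=(I+\sum_{i\in S}\psi_i\psi_i^\top/\sigma_{h(i)}^2)^{-1}$. Then*
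$$\big|\hat s_h(S)-(\operatorname{tr}\Gamma_h(I-G_S))^{1/2}\big|\le2\sqrt{H\tau}.$$

*Proof.* Write $\phi-\bar\phi_h=\psi+(I-\Pi)(\phi-\bar\phi_h)$. The last term has mean square at most $H\tau$, so $\hat s_h(S)$ is within $\sqrt{H\tau}$ of $(\operatorname{tr}\Gamma_hQ_S)^{1/2}$.

By block inversion, $\Pi(P_S-G_S)\Pi$ is positive semidefinite, with rank at most $H$ and norm at most one. Its trace against $\Gamma_h$ is thus at most $H\tau$. ∎

## B Proof of Theorem 3

We exchange a deterministic regularizer for the arms of $S$, one arm at a time. The error is controlled by an *unweighted* sum of squared deviations. This is what permits a union bound over all subsets.

**Parameters.** Let $\delta=C_0\sqrt{\tau L}$ with $C_0\ge1$. Fix a subset $S$ with counts $\mathbf n$, and fix a target stratum $g$. Write $s=s_g(\mathbf n)$. Assumption 2 gives $b_h\asymp n$ for all $h$. We will choose large constants $C_1,C_2,C_3$, in that order, depending only on $\alpha$.

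Two cases are immediate. If $C_2\delta\sqrt\ell>1$, the claim holds because both quantities lie in $[0,1]$. If $n<C_3\ell$, use $I-(I+A)^{-1}\preceq A$. This bounds both $s^2$ and $\operatorname{tr}\Gamma_g(I-G_S)$ by $n\tau/\alpha\lesssim\delta^2$, and Lemma 8 finishes the proof.

In the remaining case, set
$$\bar s=\max\{s,C_2\delta\sqrt\ell\},\qquad \eta=\frac{\delta}{\bar s\sqrt\ell},\qquad \beta_*=\eta n,\qquad \zeta=C_1\eta\ell.$$
Then
$$\eta\ge\sqrt\tau,\qquad \max\{\delta,\delta^2/\eta\}\le\eta\ell\le1/C_2.\tag{3}$$
For large $C_2$, we have $\zeta\le1/2$, $2\eta n\le n_h$ and $6\beta_*\le b_h$. Since $s^2\le n\tau/\alpha$, we also have $\beta_*\ge\min\{\sqrt{\alpha n},\,n/(C_2\ell)\}$. For large $C_3$, this is at least $\alpha^{-2}$.

**Two runs.** A run maintains an operator $A$, initially zero, and a vector $\beta$. Write
$$G=\Big(I+A+\sum_j\beta_j\Gamma_j\Big)^{-1},\qquad y_j=\operatorname{tr}\Gamma_jG.$$
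Among the strata with unused arms, a step selects the stratum $h$ with the largest $\beta_h/b_h$. It takes the next arm of that stratum, with feature $\psi$, and sets
$$w=\frac1{\sigma_h^2+\psi^\top G\psi},\qquad \kappa=\frac{\beta_*}{\beta_h}.$$
It then adds $\psi\psi^\top/\sigma_h^2$ to $A$ and lowers $\beta_h$ by an amount $u$.

- **Run I** starts at $\beta^-$ and uses $u=w/(1+4\kappa)$. It ends when $\beta_j\le\tau b_j$ for all $j$. It aborts if the selected stratum has only $\lceil\eta n\rceil$ unused arms.
- **Run II** starts at $\beta^+$ and uses $u=w/(1-3\kappa)$. It ends when all arms are used. It aborts if some $\beta_h$ falls below $6\beta_*$.

Since $\max\{w,w^2\}\le\beta_*$, both runs have $u\le\beta_h/3$. The selection rule therefore keeps $\beta_j/b_j\ge\frac23\beta_h/b_h$ for the selected $h$ and every $j$. In particular, $\beta_j\gtrsim\beta_h$.

After Run I ends, we freeze $R=\sum_j\beta_j\Gamma_j$ and perform $\lceil\eta n\rceil$ *final steps*. Each adds one more arm of stratum $g$ to $A$. During these steps, put
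$$\Delta=(I+A)^{-1}-(I+A+R)^{-1}.$$

**The good event.** At an ordinary step, let $\rho$ be the largest deviation of $\|B\psi\|$ over the operators $B=G^{1/2}$ and $B=\sqrt{\beta_j}\,\Gamma_j^{1/2}G$ for $j\le H$. At a final step, use $B=\Delta^{1/2}$.

All these operators are contractions, because $G\preceq I$, $\beta_j\Gamma_j\preceq G^{-1}$ and $0\preceq\Delta\preceq I$. They are also determined before the arm is revealed. A run has at most $n$ steps in total, so Lemma 6 gives
$$\Pr\Big(\sum\rho^2>n\delta^2\Big)\le\big((2H+2)e^{-C_0^2L/8}\big)^n.$$
There are at most $(em)^n$ subsets, and $2H$ runs for each. For large $C_0$, with probability at least $1-\nu^2$, every run has $\sum\rho^2\le n\delta^2$, and hence $\sum\rho\le n\delta$. We work on this event.

**One step.** After the arm is added, $G$ becomes $G^+=G-wG\psi\psi^\top G$. Fix $j$ and put
$$z=\|\Gamma_j^{1/2}G\psi\|,\qquad a=\|\Gamma_j^{1/2}G\Gamma_h^{1/2}\|_{\rm HS}^2,\qquad a^+=\|\Gamma_j^{1/2}G^+\Gamma_h^{1/2}\|_{\rm HS}^2.$$
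Since $a$ is the conditional mean of $z^2$, we have $|z-\sqrt a|\le\rho/\sqrt{\beta_j}\lesssim\rho/\sqrt{\beta_h}$. Therefore
$$|a-z^2|\le\kappa z^2+(1+1/\kappa)(z-\sqrt a)^2\le\kappa z^2+C(1+\kappa)\rho^2/\beta_*.$$
Next, expand the rank-one update in $a^+$. Using $\|\Gamma_j^{1/2}G\Gamma_h^{1/2}\|\le\tau$ and $\|\Gamma_h^{1/2}G\psi\|^2\le1/\beta_h$,
$$|a^+-a|\le\frac{2wz\tau}{\sqrt{\beta_h}}+\frac{w^2z^2}{\beta_h}\le2\kappa z^2+\frac{w^2\tau^2}{\beta_*}.$$
Together these give
$$|a^+-z^2|\le3\kappa z^2+C(1+\kappa)(\rho^2+\tau)/\beta_*.\tag{4}$$

Adding the arm lowers $y_j$ by $wz^2$. By the Woodbury identity and $\|\Gamma_h^{1/2}G^+\Gamma_h^{1/2}\|\le1/\beta_h$, lowering $\beta_h$ then raises $y_j$ by an amount between $ua^+$ and $ua^+/(1-u/\beta_h)$.

In Run I, $u/(1-u/\beta_h)\le w/(1+3\kappa)$. By (4), the net increase in $y_j$ is at most $C(\rho^2+\tau)/\beta_*$. In Run II, $\kappa\le1/6$, and (4) bounds the net decrease by the same quantity. Summing over steps, for all $j$ and at all times,
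$$y_j\le v_j(\beta^-)+C\delta^2/\eta\quad\text{in Run I},\qquad y_j\ge v_j(\beta^+)-C\delta^2/\eta\quad\text{in Run II}.\tag{5}$$
Also, $|\psi^\top G\psi-y_h|\le2\rho$ at each ordinary step.

**Run I does not abort.** Suppose it aborts at stratum $h$. That stratum has used $n_h-\lceil\eta n\rceil$ arms. By (3), (5) and Lemma 7, their weights satisfy
$$\sum w\ge\frac{n_h}{\sigma_h^2+v_h(\beta^-)}-C\eta\ell n\ge\beta_h^-+\zeta n/C-C\eta\ell n.$$
On the other hand, each step in stratum $h$ lowers the concave function $\beta_h+4\beta_*\log\beta_h$ by at least $u(1+4\kappa)=w$. Since $\beta_h>\tau b_h$ still holds, $\sum w\le\beta_h^-+4\eta\ell n$. For large $C_1$, this is a contradiction.

**Run II does not abort.** Suppose $\beta_h$ falls below $6\beta_*$. It is then at least $4\beta_*$. Each step in stratum $h$ lowers the convex function $\beta_h-3\beta_*\log\beta_h$ by at most $u(1-3\kappa)=w$. Since $\log(1/\eta)\le\ell$, this gives $\sum w\ge\beta_h^+-C\eta\ell n$. But (3), (5) and Lemma 7 give
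$$\sum w\le\frac{n_h}{\sigma_h^2+v_h(\beta^+)}+C\eta\ell n\le\beta_h^+-\zeta n/C+C\eta\ell n.$$
This is again a contradiction for large $C_1$.

At the end of Run II, $G_S\succeq G$. Hence
$$\operatorname{tr}\Gamma_gG_S\ge v_g(\beta^+)-C\delta^2/\eta.\tag{6}$$

**Removing the remaining regularizer.** At the end of Run I, $\operatorname{tr}R\lesssim\tau n$. The quantity
$$\log\det(I+A+R)-\log\det(I+A)$$
lies in $[0,\operatorname{tr}R]$. Each final step lowers it by
$$\log\frac{\sigma_g^2+\psi^\top(I+A)^{-1}\psi}{\sigma_g^2+\psi^\top(I+A+R)^{-1}\psi}\ge\frac{\psi^\top\Delta\psi}{\sigma_g^2+1}.$$
So $\sum\psi^\top\Delta\psi\lesssim\tau n$ over the final steps.

Because $\operatorname{tr}\Gamma_g\Delta\le2\psi^\top\Delta\psi+2\rho^2$, some final step has $\operatorname{tr}\Gamma_g\Delta\lesssim\delta^2/\eta$. At that step $G_S\preceq(I+A+R)^{-1}+\Delta$. The final steps only decrease $(I+A+R)^{-1}$, so (5) gives
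$$\operatorname{tr}\Gamma_gG_S\le v_g(\beta^-)+C\delta^2/\eta.\tag{7}$$

**Conclusion.** Equations (6) and (7), with Lemma 7, yield
$$|\operatorname{tr}\Gamma_g(I-G_S)-s^2|\lesssim\zeta s^2+\delta^2/\eta\lesssim\delta\sqrt\ell\,\bar s.$$
By the definition of $\bar s$, the square roots differ by $O(\delta\sqrt\ell)$. Lemma 8 completes the proof. ∎

## C Proof of Theorem 4

**Innovations.** Let $S$ be the set of $n$ audits with known rewards, ordered by year. Let $\omega$ collect all contexts and policy randomness before year $t$. The pool containing $S$ has $n_0+Nt'\le mn$ arms. The event of Theorem 3 depends only on $\omega$. Fix $\omega$ in that event.

Given $\omega$, each audited arm is determined by earlier rewards. Sequential Gaussian conditioning therefore gives
$$\hat\theta_t=\sum_{j=1}^na_j\xi_j,\qquad a_j=\frac{P_{j-1}\phi_j}{(\sigma_{h(j)}^2+\phi_j^\top P_{j-1}\phi_j)^{1/2}},\qquad \sum_ja_ja_j^\top=Q_S\preceq I.$$
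Here $P_{j-1}$ is the posterior covariance after $j-1$ audits. The innovations $\xi_j$ are independent standard normals, and $a_j$ depends only on $\xi_{<j}$. Realize $\xi_j=W_j-W_{j-1}$ for a Brownian motion $W$.

Fix a stratum $h$, and let $X\sim\mathcal D_h$ be independent of everything else. Put $\tilde\phi=\phi(X)-\bar\phi_h$ and
$$F(c)=\mathbb E_X\big(f_0(X)+\langle\hat\theta_t,\tilde\phi\rangle-c\big)_+,\qquad F_s(c)=\mathbb E\big(f_0(X)+sZ-c\big)_+.$$
Let $\varepsilon'$ be a sufficiently large constant multiple of $\varepsilon$.

**Lemma 9.** *Fix $s\in[0,1]$. Let $E$ be an event determined by the innovations, with $\Pr(E\mid\omega)\ge\nu^7$, on which $|s_h(\mathbf n_t)-s|\le\nu$. Then, for every $c$,*
$$\mathbb E[F(c+\varepsilon')\mid E,\omega]\le F_s(c)+C\nu,\qquad F_s(c+\varepsilon')\le\mathbb E[F(c)\mid E,\omega]+C\nu.$$

*Proof.* Work under the law conditioned on $E$. Girsanov's theorem for absolutely continuous measures gives $dW=dW'+u\,dr$, where $W'$ is Brownian in the same filtration and $u$ is adapted. With $\mathcal I=\int_0^nu^2\,dr$, it also gives
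$$\int_0^nu\,dW'+\mathcal I/2=\log\frac1{\Pr(E\mid\omega)}\le7L.$$
The exponential supermartingale satisfies $\mathbb E\exp(-\frac12\int u\,dW'-\mathcal I/8)\le1$. Therefore
$$\mathbb Ee^{\mathcal I/8}\le e^{7L/2}.\tag{8}$$

Write $\hat\theta_t=\theta'+U$, where $\theta'=\sum_ja_j(W'_j-W'_{j-1})$. Since $\sum_ja_ja_j^\top\preceq I$, we have $\|U\|^2\le\mathcal I$. Given $U$, the variable $\langle U,\tilde\phi\rangle$ is centered and sub-Gaussian with variance proxy $\tau\|U\|^2$. Splitting at $\mathcal I=60L$ and using (8),
$$\mathbb E\big(|\langle U,\tilde\phi\rangle|-\varepsilon'/2\big)_+\lesssim\nu.\tag{9}$$

Now reveal $X$ at time zero. Then $\langle\theta',\tilde\phi\rangle$ is the terminal value of a continuous martingale with quadratic variation $q=\|Q_S^{1/2}\tilde\phi\|^2\le4$. By the Dambis–Dubins–Schwarz theorem, it equals $B_q$. Here $B$ is a Brownian motion independent of $X$, and $q$ is a stopping time.

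Put $s_\pm=(s\pm C\sqrt{\tau L\ell})_+$. Theorem 3 and Lemma 6 show that $\sqrt q\in[s_-,s_+]$ except with probability $\nu^2$. Let $q'$ be $q$ clipped to $[s_-^2,s_+^2]$. It is a stopping time, and
$$\mathbb E|B_q-B_{q'}|\le(\mathbb E|q-q'|)^{1/2}\le2\nu.\tag{10}$$
Optional stopping for the submartingale $(f_0(X)+B_r-c)_+$ gives, for every $c$,
$$F_{s_-}(c)\le\mathbb E(f_0(X)+B_{q'}-c)_+\le F_{s_+}(c).\tag{11}$$
The Gaussian tail bound gives
$$\mathbb E\big(|(s_\pm-s)Z|-\varepsilon'/2\big)_+\lesssim\nu.\tag{12}$$

Finally, $(y\pm v-\varepsilon'/2)_+\le y_++(|v|-\varepsilon'/2)_+$ for all real $y,v$. Apply this once with (9) and once with (12). Together with (10) and (11), it gives both claims. ∎

**From conditional means to high probability.** Fix $s$ and $c$. Consider the event on which $|s_h(\mathbf n_t)-s|\le\nu$ and $F(c+\varepsilon')>F_s(c)+C\nu$, with $C$ from Lemma 9. Its probability given $\omega$ is below $\nu^7$, since otherwise it would contradict that lemma. The same argument applies to the second inequality.

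Take a union bound over grids of spacing $\nu$ in $s\in[0,1]$ and $|c|\le\nu^{-3}+\varepsilon'+1$. There are $O(\nu^{-5})$ grid points, so the failure probability is $O(\nu^2)$. The functions are 1-Lipschitz in $s$ and $c$, so the inequalities extend between grid points.

To handle larger $|c|$, note that $\hat Y=f_0(X)+\langle\hat\theta_t,\tilde\phi\rangle$ has unconditional second moment at most 4. Outside probability $4\nu^2$, we thus have $\mathbb E_X\hat Y^2\le\nu^{-2}$, and so $\mathbb E_X(|\hat Y|-\nu^{-3})_+\le\nu$. The same tail bound holds for $f_0(X)+sZ$. On each half-line beyond $\pm\nu^{-3}$, the functions $F$ and $F_s$ are therefore within $\nu$ of affine functions with a common slope.

We conclude that, outside an event of total probability $O(\nu^2)$, for all $h$ and $c$,
$$F(c+\varepsilon')\le F_{s_h(\mathbf n_t)}(c)+C\nu,\qquad F_{s_h(\mathbf n_t)}(c+\varepsilon')\le F(c)+C\nu.\tag{13}$$

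**From one arm to the batch.** The class $\mathcal C$ is translation invariant, so the shifts $\hat\mu_{t,h}$ can be absorbed into $\Phi$. Lowering all predictions by $\varepsilon'$ lowers $\Phi$ by at most $K\varepsilon'$.

Given the past, the predictions are independent. Replace the lowered predictions by independent copies of their surrogates, one at a time. In each coordinate, $\Phi$ is convex, nondecreasing and 1-Lipschitz. Such a function is a limit of constants plus mixtures of the hinges $(y-c)_+$ with total mass at most one. By (13), each replacement lowers the expectation by at most $C\nu$.

The reverse comparison is identical. The difference in Theorem 4 is therefore at most $K\varepsilon'+CN\nu\lesssim K\varepsilon$, since $N\nu\le K\tau$.

On the exceptional event, bound the difference by the sum of the conditional first absolute moments of the $2N$ unshifted coordinates. This bound does not depend on $\Phi$. By Cauchy–Schwarz, it contributes $O(N\nu)$ in expectation. ∎

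## D Proof of Theorem 1 and Corollary 2

Given the agent's information, the expected reward of arm $i$ is $\hat f_t(X_{t,i})$. Telescoping $J_t$ along the realized quotas gives, for every policy,
$$\begin{aligned}\text{value}-\mathbb EJ_1&=\sum_t\mathbb E\Big[\sum_{i\in S_t}\hat f_t(X_{t,i})-V_t(p_t)+J_{t+1}-J_t\Big]\\&\le\sum_t\mathbb E\Big[\Phi_t\big((\hat f_t(X_{t,i}))_i\big)-\Phi_t(Y)\Big].\end{aligned}\tag{14}$$
Equality holds for Quota-Greedy.

The function $\Phi_t$ is determined before the year-$t$ contexts arrive. It is a maximum of affine functions whose gradients are vectors of inclusion probabilities, so $\Phi_t\in\mathcal C$. Theorem 4 lets us replace the predictions by $Y'$, with absolute error at most $CK\varepsilon$ per year.

It remains to compare $Y'$ with $Y$. We have $|\Phi_t(Y')-\Phi_t(Y)|\le K\max_h|\hat\mu_{t,h}-\hat\mu_{0,h}|$. Posterior means form a martingale, so
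$$\mathbb E(\hat\mu_{t,h}-\hat\mu_{0,h})^2\le\mathbb E\big(\langle\theta,\bar\phi_h\rangle-\hat\mu_{0,h}\big)^2\le\frac{1+\sigma_h^2}{\alpha n_0}.$$
The last step compares the posterior mean with the warm-start average of reward minus $f_0$ in stratum $h$. Each summand on the right of (14) therefore has absolute value at most $CK(\varepsilon+n_0^{-1/2})$.

When $H=1$, we have $\Phi_t(Y')-\Phi_t(Y)=K(\hat\mu_{t,1}-\hat\mu_{0,1})$, which has mean zero. This proves Theorem 1.

For Corollary 2, note that the quotas are fixed when $H=1$, so Quota-Greedy is myopic. Apply Theorem 4 to $\Phi(y)=\max_p\{\sum_i\pi_i(p)y_i-V_t(p)\}$. Since $\mathbb E\hat\mu_{t,1}=0$, the quantity $\mathbb E\Phi(Y')$ is the same for all policies. This gives the yearly comparison. In the constrained case with $f_0=0$, that quantity equals $s_1(\mathbf n_t)W(\mathcal P)$. ∎

## E Proof of Theorem 5

**(a)** Let $z\asymp\sqrt{\log m}$ be the upper $m^{-1/2}$ quantile of $\mathcal N(0,1)$. Put
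$$M=z\min\{1,z\sqrt{\tau/2}\},\qquad \gamma=\min\{1,M/4\}.$$
Let $X=(X_0,X')$ be standard Gaussian in $\mathbb R\times\mathbb R^d$, with $d\ge2/\tau$. Writing $\operatorname{proj}$ for projection onto the unit ball, set
$$\phi(x)=\min\{1,\sqrt{\tau/2}\,(x_0)_+\}\operatorname{proj}(x'/\sqrt d),\qquad f_0(x)=-\gamma\mathbf 1\{x_0>0\}.$$
The map $\phi$ is $\sqrt\tau$-Lipschitz, so Assumption 1 holds.

As $d\to\infty$, the conditional law of $\langle\theta,\operatorname{proj}(X'/\sqrt d)\rangle$ given $\theta$ tends to $\mathcal N(0,1)$. Fix $d$ so large that the expected mean of its top $m^{-1/2}$ fraction is at least $z$. Intersecting that fraction with $\{X_0>z\}$ gives a set of probability $1/m$. The expected mean of $f$ on this set is at least $M-\gamma$.

Take $n_0=1$ and $N=mK$, and let $K\to\infty$. With probability $1/2$, the warm-start arm has $x_0\le0$ and reveals nothing. Condition on this event.

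Greedy then audits only arms with $x_0\le0$, unless some year has fewer than $K$ of them. That exception has vanishing probability, so greedy earns $o(1)$ per audit.

A competitor audits at random in year 1 and greedily afterwards. As $K\to\infty$, it learns the finite-dimensional $\theta$ consistently. It earns at least $-\gamma$ per audit in year 1, and at least $M-\gamma-o(1)$ in later years. Its average is at least $M/4-o(1)$.

Let the competitor follow greedy on the other warm-start event. The overall gap is at least $M/8-o(1)$ per audit, which proves (a).

**(b)** Take $T=2$, $\alpha=10^{-4}$ and $K=d$, where $d\to\infty$ through multiples of $10^4$. Each stratum has $2K$ arms per year and $\lfloor\sqrt d\rfloor$ warm-start arms. In stratum 1, $\phi=0$ and $f_0=0.01$. In stratum 2, $X$ is uniform on the unit sphere of $\mathbb R^d$, with $\phi(x)=x$ and $f_0=0$. Concentration on the sphere gives $\tau=O(1/d)$, so Quota-Greedy loses $o(1)$ per audit by Theorem 1.

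After $n_2$ audits in stratum 2, a prediction there has second moment at most $\mathbb En_2/d$. In year 1, the expected number of stratum-2 predictions that reach $0.01$ is thus $O(\sqrt d)$. With probability $1-o(1)$, greedy therefore gives that stratum only $\alpha K$ audits. Its total reward is at most
$$0.02K+2K(\sqrt\alpha+o(1))=(0.04+o(1))K.$$

A competitor takes $K/2$ random arms from each stratum in year 1. In (1), this gives $b_2\ge d/4$ and $s_2^2=b_2/(d+b_2)\ge1/5$. In year 2, it audits the top quarter of stratum 2 and fills the remaining budget from stratum 1.

The mean of the top quarter of a standard normal distribution exceeds $1.27$. By Theorem 4, the competitor earns at least $(1.27/(2\sqrt5)-o(1))K$, which exceeds $K/4$ for large $d$. The gap therefore exceeds $0.2K=0.1KT$ for large $d$. ∎
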